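\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\begin{frontmatter}

\title{Memory-Type Null Controllability for Non-Autonomous Parabolic Equations with Analytic Memory and Boundary Degeneracy of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

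\begin{abstract}
We study the memory-type null controllability of one-dimensional non-autonomous degenerate parabolic equations, in divergence and non-divergence form, with real analytic memory kernels. Jha and George announced a result for degeneracies of order $K<2$ and described this bound as sharp. We show that no bound is needed. If the time factor of the diffusion is Lipschitz, an interval of any fixed width that sweeps $[0,1]$ continuously, endpoints included, controls the system for every order of degeneracy. If the time factor is analytic, we also treat measurable control regions. When a terminal memory weight is nonzero at the initial time, almost every point must be controlled during a time bounded from below. We prove that this condition is sufficient for $K<2$, and for every degeneracy unless the kernel factors through the terminal weights. For the autonomous diffusion $x^K$, with the same convolution kernel $M$ in the equation and in the terminal condition and $M(T)\neq0$, the condition characterizes the effective control regions if and only if $K<2$ or $M$ is not a pure exponential.
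\end{abstract}

\begin{keyword}
Evolution equation with memory \sep memory-type null controllability \sep degenerate diffusion \sep moving controls \sep observability estimate
\MSC[2020] 93B05 \sep 93B07 \sep 35K65 \sep 45K05
\end{keyword}
\end{frontmatter}

\section{Introduction}

The controllability theory of degenerate parabolic equations is organized around one threshold. If the diffusion coefficient vanishes like $x^K$ at an endpoint, Carleman estimates give null controllability from an interior interval for $K<2$, and the property is lost for $K\ge2$. This is known in divergence form \cite{ACF,CMV} and in non-divergence form \cite{CFR}. The positive results extend to diffusions multiplied by a function of time \cite{AFI}. For $K\ge2$ and without memory, controllability is recovered when the control acts on a neighbourhood of the degenerate point \cite{ADV}.

\medskip
Memory creates a second obstruction. A fixed control region is in general ineffective for heat equations with memory \cite{GI,ZG,SV}, and the positive results for degenerate equations in \cite{AF} require a kernel that decays very fast at the final time. Moreover, a state that vanishes at time $T$ still carries a history. Chaves-Silva, Zhang and Zuazua \cite{CZZ} therefore introduced \emph{memory-type null controllability}, in which one asks for
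\begin{equation}\label{eq:classical}
u(T)=0\qquad\text{and}\qquad\int_0^T\widetilde M(T-s)u(s)\,ds=0 .
\end{equation}
Building on \cite{CRZ}, they obtained this property for the heat equation with kernels of the form $e^{\alpha t}$ times a polynomial. Their control region is transported by a flow and covers the domain. Exponential kernels are also considered in \cite{JG0}, and the extension to analytic kernels is posed as an open problem in \cite{LZZ}. For the heat equation with an analytic convolution kernel, Wang, Zhang and Zuazua \cite{WZZ} characterized the measurable sets that give two-sided observability. Their control results concern the state alone, and not the second condition in \eqref{eq:classical}.

\medskip
Jha and George \cite{JG} brought together boundary degeneracy, non-autonomous diffusion, memory and moving controls. They announce \eqref{eq:classical} for bounded kernels under the condition $K<2$, which they regard as essential. The posted version of \cite{JG} contains no proofs, and we use none of its assertions.

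The purpose of this paper is to remove the condition $K<2$ for analytic kernels, and to find out what role it still plays. Two difficulties appear. For $K\ge2$ the resolvent of the diffusion is not compact. Also, a general analytic kernel does not reduce to finitely many ordinary differential equations.

\subsection{Degeneracy, memory and control regions}

Let $T>0$ and $Q_T=(0,T)\times(0,1)$. For a measurable set $D\subset Q_T$ write $\omega(t)=\{x:(t,x)\in D\}$ and $D_x=\{t:(t,x)\in D\}$. For $i=1,2$ we consider
\begin{equation}\label{eq:P}
(P_i)\quad
\begin{cases}
u_t+b(t)A_iu+\displaystyle\int_0^tM(t,s)u(s)\,ds=f\chi_{\omega(t)}&\text{in }Q_T,\\
u(0)=u_0,
\end{cases}
\end{equation}
where
\[
A_1u=-au_{xx}\ \text{ in }H_1=L^2(0,1;dx/a),\qquad A_2u=-(au_x)_x\ \text{ in }H_2=L^2(0,1).
\]
The boundary conditions are the usual ones and are recalled in Section~\ref{sec:prelim}. Unless stated otherwise, we assume the following.
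\begin{itemize}
\item $a\in C([0,1])\cap C^1((0,1))$ and $a>0$ in $(0,1)$. It may vanish at one or both endpoints, at any rate.
\item $b\in W^{1,\infty}(0,T)$ and $\min_{[0,T]}b>0$.
\item $M$ is real analytic near the triangle $\Delta=\{(t,s):0\le s\le t\le T\}$.
\item $V$ is a finite-dimensional space of real analytic functions on $[0,T]$, with basis $m_1,\dots,m_r$. We call its elements \emph{terminal weights}.
\end{itemize}

\begin{definition}
Problem $(P_i)$ is \emph{memory-type null controllable from $D$} if for every $u_0\in H_i$ there is $f\in L^2(0,T;H_i)$ such that
\begin{equation}\label{eq:target}
u(T)=0\qquad\text{and}\qquad\int_0^Tm(s)u(s)\,ds=0\quad\text{for all }m\in V.
\end{equation}
The kernel $M$ is \emph{absorbed} if $M(t,s)=\sum_{j=1}^rp_j(t)m_j(s)$ with $p_j$ analytic on $[0,T]$.
\end{definition}

When \eqref{eq:target} can be achieved for all $u_0$, it can be achieved with $\|f\|_{L^2(0,T;H_i)}\le C\|u_0\|_{H_i}$ (Section~\ref{sec:wp}). Condition \eqref{eq:classical} corresponds to $V=\R\widetilde M(T-\cdot)$. Absorption is exceptional: for a convolution kernel $M(t-s)$ and $\widetilde M=M$, it means that $M(t)=ce^{\alpha t}$. As in \cite{CZZ,JG}, we do not claim that \eqref{eq:target} keeps the solution at rest after $T$ for a general kernel.

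\subsection{Main results}

All statements hold for both $i=1$ and $i=2$. The first one has no condition on the order of degeneracy.

\begin{theorem}\label{thm:open}
Let $O$ be a relatively open subset of $(0,T)\times[0,1]$ whose projection on the $x$-axis is $[0,1]$, and let $D\supset O\cap Q_T$. If $O$ is connected, or if $M$ is not absorbed, then $(P_i)$ is memory-type null controllable from $D$.
\end{theorem}

In particular, for every $T,\varrho>0$ and all $a,b,M,V$ as above, one can take
\begin{equation}\label{eq:sweep}
\omega(t)=(\gamma(t)-\varrho,\gamma(t)+\varrho)\cap(0,1),\qquad\gamma:[0,T]\to[0,1]\text{ continuous and onto}.
\end{equation}
The coefficients $a=x^K$ with $K\ge2$, and $a=e^{-1/x}$, are allowed.

For measurable regions we use the \emph{moving observation condition} of \cite{WZZ},
\begin{equation}\label{eq:MOC}
\essinf_{x\in(0,1)}|D_x|>0,\tag{MOC}
\end{equation}
and the following condition on the degeneracy:
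\begin{equation}\label{eq:I}
\int_0^1\frac{d(x)\log(1/d(x))}{a(x)}\,dx<\infty,\qquad d(x)=\min(x,1-x).
\end{equation}
The weakly and strongly degenerate coefficients of \cite{JG} satisfy $a\ge cd^K$ with $K<2$, hence \eqref{eq:I}. The coefficient $x^2\log^\beta(e/x)$ with $\beta>2$ also satisfies \eqref{eq:I}.

\begin{theorem}\label{thm:meas}
Let $D\subset Q_T$ be measurable.
\begin{enumerate}
\item[(i)] If $m(0)\ne0$ for some $m\in V$, then \eqref{eq:MOC} is necessary for memory-type null controllability from $D$.
\item[(ii)] Let $b$ be analytic on $[0,T]$. If $M$ is not absorbed, or if \eqref{eq:I} holds, then \eqref{eq:MOC} is sufficient.
\end{enumerate}
\end{theorem}

The alternatives in Theorems~\ref{thm:open} and \ref{thm:meas}(ii) cannot be dropped.

\begin{theorem}\label{thm:counter}
Let $a=x^K$ with $K\ge2$, let $b\equiv1$, and let $M(t,s)=M(t-s)$ be a nonzero absorbed convolution kernel. Then $(P_i)$ is not memory-type null controllable from
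\[
D=\big((0,\tfrac T3)\times(0,\tfrac23)\big)\cup\big((\tfrac{2T}3,T)\times(\tfrac13,1)\big),
\]
although this set satisfies \eqref{eq:MOC}.
\end{theorem}

Theorems~\ref{thm:meas} and \ref{thm:counter} immediately give the exact role of the threshold in the model case.

\begin{corollary}
Let $a=x^K$ with $K>0$, let $b\equiv1$, and let $M=\widetilde M$ be a convolution kernel, analytic on $[0,T]$, with $M(T)\ne0$. The measurable sets from which \eqref{eq:classical} can be achieved for all $u_0$ are exactly those satisfying \eqref{eq:MOC} if and only if $K<2$ or $M$ is not of the form $ce^{\alpha t}$.
\end{corollary}

Our setting differs from that of \cite{JG} in two further respects: our kernels are analytic rather than bounded, and our control regions reach the boundary. Remark~\ref{rem:needed} shows that the statement is false for general smooth $\widetilde M$. It also shows that, if $\widetilde M(T)\neq0$, the statement is false whenever $\omega(t)\subset\subset(0,1)$ for all $t$. We do not claim that analyticity, or the logarithm in \eqref{eq:I}, is optimal.

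\medskip
The proofs use no Carleman estimate and rest on three observations.

First, a kernel that is not absorbed transmits the terminal datum of the adjoint problem to earlier times with only a polynomial loss in frequency. This extends a feature of the flow decomposition used in \cite{WZZ} to non-autonomous equations with terminal weights. It leads to a two-sided observability estimate which does not depend on the degeneracy.

Second, for an absorbed kernel and a connected region, the free solution can be cut off across the region, and the resulting error in the memory can be repaired locally.

Third, for an absorbed kernel and a measurable region, we prove a Remez inequality for a Volterra perturbation of a M\"untz system. For pure exponentials such an inequality is due to Borwein and Erd\'elyi \cite{BE}. Our proof uses an iteration in the manner of Domar \cite{Domar}.

\medskip
The paper is organized as follows. Section~\ref{sec:prelim} sets up the weighted spaces. Section~\ref{sec:wp} deals with well-posedness and the adjoint problem. Theorem~\ref{thm:open} is proved in Section~\ref{sec:open}, and Theorems~\ref{thm:meas} and \ref{thm:counter} in Section~\ref{sec:meas}. Section~\ref{sec:app} contains the proofs of two technical lemmas.

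\section{Preliminaries}\label{sec:prelim}

We treat both forms together and write $A=A_i$ and $H=H_i=L^2(d\mu)$, where $d\mu=dx/a$ or $d\mu=dx$. The norm of $H$ and of its powers is $\|\cdot\|$. The operator $A$ is the nonnegative self-adjoint operator associated with the following closed form $\mathfrak q$ on $W\subset H$.
\begin{itemize}
\item For $i=1$: $\mathfrak q(u)=\int_0^1|u'|^2dx$ and $W=H\cap H_0^1(0,1)$.
\item For $i=2$: $\mathfrak q(u)=\int_0^1a|u'|^2dx$, and $W$ consists of the $u\in H\cap H^1_{\rm loc}(0,1)$ with $\mathfrak q(u)<\infty$ that vanish at each endpoint near which $1/a$ is integrable. At any other endpoint the natural condition is $au'=0$.
\end{itemize}
The embeddings $W\subset H^1_{\rm loc}(0,1)$ and $\Dom(A)\subset H^2_{\rm loc}(0,1)$ are continuous. Let $\mathcal X$ be the set of $\chi\in C^\infty([0,1])$ that are constant near each endpoint.

\begin{lemma}\label{lem:comm}
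Let $\chi\in\mathcal X$. Multiplication by $\chi$ preserves $W$ and $\Dom(A)$. The commutator $[\chi,g(A)]$ is compact on $H$ for every $g\in C([0,\infty])$.
\end{lemma}

\begin{proof}
The first assertion follows from the Leibniz rule. Indeed, $[A,\chi]$ is a first-order operator with continuous coefficients supported in $\operatorname{supp}\chi'\subset\subset(0,1)$. By Rellich's theorem,
\[
[\chi,(1+A)^{-1}]=(1+A)^{-1}[A,\chi](1+A)^{-1}
\]
is compact. The polynomials in $(1+\lambda)^{-1}$ are dense in $C([0,\infty])$, and the second assertion follows.
\end{proof}

\begin{lemma}\label{lem:eig}
Under \eqref{eq:I}, $A$ has compact resolvent. If $\lambda_1\le\lambda_2\le\cdots$ are its eigenvalues and $\sigma_N=\sum_{n>N}(1+\lambda_n)^{-1}$, then $\sum_{j\ge1}\sigma_{2^j}<\infty$.
\end{lemma}

\begin{proof}
Let $N$ be even and let $W^N$ be the space of $u\in W$ vanishing at $j/N$ for $1\le j\le N-1$. On $W^N$ we have $|u(x)|^2\le\kappa(x)\mathfrak q(u)$. Here $\kappa=\min(d,1/N)$ for $i=1$. For $i=2$, $\kappa(x)=|\int_x^{x^*}dy/a(y)|$, where $x^*$ is the first grid point met when going from $x$ to $1/2$. In both cases, using Fubini's theorem for $i=2$,
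\[
\int_0^1\kappa\,d\mu\le\varepsilon_N:=\int_0^1\frac{\min(d,1/N)}{a}\,dx .
\]
If $(g_n)$ is an orthonormal basis of $W^N$ for $\mathfrak q+\|\cdot\|^2$, then $\sum_n|g_n(x)|^2\le\kappa(x)$. So the embedding $W^N\to H$ has squared Hilbert--Schmidt norm at most $\varepsilon_N$. Since $W^N$ has codimension $N-1$, the embedding $W\to H$ is compact, and its singular values $(1+\lambda_n)^{-1/2}$ satisfy $\sigma_N\le\varepsilon_N$. Finally, $\sum_{j\ge1}\min(d,2^{-j})\le Cd\log(1/d)$.
\end{proof}

For a compact interval $J\subset\R$, let $J^\delta$ be its closed $\delta$-neighbourhood in $\mathbb C$. We use the following known estimate on propagation of smallness \cite{Ves,AEWZ}.

\begin{lemma}\label{lem:small}
For each $c\in(0,1)$ there are $C_0\ge1$ and $\vartheta\in(0,1)$ with the following property. If $F$ is holomorphic near $J^{c|J|}$, and $E\subset J$ is measurable with $|E|\ge c|J|$, then
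\[
\max_J|F|\le C_0\Big(\frac1{|E|}\int_E|F|^2dt\Big)^{\vartheta/2}\Big(\max_{J^{c|J|}}|F|\Big)^{1-\vartheta}.
\]
\end{lemma}

We also use an elementary fact. Let $\varphi$ be holomorphic near $J^{3\delta}$ with values in the complexification of $H$. Then $\varphi(\cdot,x)$ is holomorphic near $J^\delta$ for a.e.\ $x$, and
\begin{equation}\label{eq:max}
\Big\|\max_{z\in J^\delta}|\varphi(z,\cdot)|\Big\|\le C(J,\delta)\max_{z\in J^{3\delta}}\|\varphi(z)\|.
\end{equation}
To see this, cover $J^\delta$ by finitely many open discs of radius $\delta$ centred in $J^\delta$. On each disc the Taylor coefficients satisfy $\|c_n\|\le(2\delta)^{-n}\max\|\varphi\|$, so $\sum_n|c_n|\delta^n$ converges in $H$.

\section{Well-posedness and the adjoint problem}\label{sec:wp}

\subsection{Duality}

In this subsection $M$ and the $m_j$ need only be bounded. Lions' theorem and a Picard iteration for the Volterra term give a unique solution of \eqref{eq:P} in $C([0,T];H)\cap L^2(0,T;W)\cap H^1(0,T;W')$. It depends continuously on $(u_0,f)\in H\times L^2(0,T;H)$. The same holds for the adjoint problem
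\begin{equation}\label{eq:adj}
-\varphi_t+b(t)A\varphi+\int_t^TM(s,t)\varphi(s)\,ds=\sum_{j=1}^rm_j(t)\psi_j,\qquad\varphi(T)=\varphi_T,
\end{equation}
with $\varphi_T,\psi_j\in H$. Integration by parts gives
\[
\langle u(T),\varphi_T\rangle+\sum_j\Big\langle\int_0^Tm_ju\,dt,\psi_j\Big\rangle=\langle u_0,\varphi(0)\rangle+\iint_Df\varphi\,d\mu\,dt .
\]
By Douglas' range inclusion lemma, memory-type null controllability from $D$ is equivalent to
\begin{equation}\label{eq:obs}
\|\varphi(0)\|\le C\|\varphi\|_D,\qquad\|\varphi\|_D^2:=\iint_D|\varphi|^2d\mu\,dt,
\end{equation}
for all solutions of \eqref{eq:adj}. In that case the control can be chosen as a bounded linear function of $u_0$. By density, it suffices to prove \eqref{eq:obs} for data with bounded spectral support with respect to $A$.

\subsection{The scalar adjoint equation}

For $\lambda\ge0$ put
\[
\mathcal M\phi(t)=\int_t^TM(s,t)\phi(s)\,ds,\qquad L_\lambda\phi=-\phi'+\lambda b\phi+\mathcal M\phi,
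\]
and $\E_\lambda=\{\phi\in C^1([0,T]):L_\lambda\phi\in V\}$. The map $\phi\mapsto(\phi(T),L_\lambda\phi)$ is an isomorphism of $\E_\lambda$ onto $\R\times V$. We call this pair the data of $\phi$.

\begin{lemma}\label{lem:uc}
An element of $\E_\lambda$ that vanishes on an interval of positive length is zero.
\end{lemma}

\begin{proof}
Let $L_\lambda\phi=m\in V$, and let $[t_1,t_2]$, $t_1<t_2$, be a maximal interval on which $\phi=0$. On it, $\int_{t_2}^TM(s,t)\phi(s)\,ds=m(t)$. Both sides are analytic on $[0,t_2+\varepsilon)$ for some $\varepsilon>0$, so they agree there. Hence
\[
-\phi'+\lambda b\phi+\int_t^{t_2}M(s,t)\phi(s)\,ds=0\quad\text{on }[0,t_2+\varepsilon)\cap[0,T],\qquad\phi(t_2)=0.
\]
Gronwall's inequality, on each side of $t_2$, gives $\phi=0$ on this set. By maximality, $[t_1,t_2]=[0,T]$.
\end{proof}

Let $\Lambda=[0,T]$ in general. When $b\equiv1$, let instead
\begin{equation}\label{eq:Lambda}
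\Lambda=\{z\in\mathbb C:-\varepsilon\le\re z\le T,\ |\im z|\le\varepsilon(T-\re z)\}.
\end{equation}
Here $\varepsilon\in(0,1)$ is so small that the $m_j$ are holomorphic near $\Lambda$, and $M$ is holomorphic near $\{(s,t):t\in\Lambda,\ s\in[t,T]\}$. Complex integrals are taken along segments. Let $X$ be the space of continuous functions on $\Lambda$, holomorphic in the interior in case \eqref{eq:Lambda}. Picard iteration on the segments $[t,T]$ shows that each $\phi\in\E_\lambda$ extends to an element of $X$, which depends continuously on $\lambda$ and on the data.

The next lemma is proved in Section~\ref{sec:app}.

\begin{lemma}\label{lem:basis}
\begin{enumerate}
\item[(i)] For large $\lambda$ there are $\phi_j(\cdot,\lambda)\in\E_\lambda$, $1\le j\le r$, such that $\phi_j=m_j/b+O(\lambda^{-1})$ uniformly on $\Lambda$.
\item[(ii)] Suppose that $M$ is not absorbed. Then there are an analytic function $m_0\notin V$ and bases $\phi_0(\cdot,\lambda),\dots,\phi_r(\cdot,\lambda)$ of $\E_\lambda$, continuous in $\lambda\ge0$ with values in $X$, such that for each $T'<T$
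\[
\phi_j(t,\lambda)=\frac{m_j(t)}{b(t)}+O(\lambda^{-1})\quad(0\le j\le r),\quad\text{uniformly on }\Lambda\cap\{\re t\le T'\}.
\]
\end{enumerate}
\end{lemma}

Suppose that $M$ is not absorbed. Let $\boldsymbol\phi$ be the column $(\phi_j)_{j=0}^r$, and set $\phi_j(t,\infty)=m_j(t)/b(t)$. For $\xi\in H^{r+1}$, the product of $r+1$ copies of $H$, define
\[
\varphi_\xi(t)=\sum_{j=0}^r\phi_j(t,A)\xi_j,\qquad t\in\Lambda\setminus\{T\}.
\]
The matrix of the data of $\boldsymbol\phi(\cdot,\lambda)$ is continuous and invertible on $[0,\infty)$. Therefore each solution of \eqref{eq:adj} whose data have bounded spectral support is of the form $\varphi_\xi$.

Let $I\subset[0,T)$ be a compact interval of positive length. The Gram matrix $\Gamma_I(\lambda)=\int_I\boldsymbol\phi\boldsymbol\phi^{\mathsf T}dt$ is continuous on $[0,\infty]$. It is positive definite for finite $\lambda$ by Lemma~\ref{lem:uc}, and at $\lambda=\infty$ because $m_0,\dots,m_r$ are analytic and independent. The spectral theorem now gives
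\begin{equation}\label{eq:two}
\|\xi\|\le C_I\|\varphi_\xi\|_{L^2(I;H)},\qquad\sup_{t\in\Lambda,\ \re t\le T'}\|\varphi_\xi(t)\|\le C_{T'}\|\xi\|\quad(T'<T).
\end{equation}
Thus \eqref{eq:obs} follows as soon as
\begin{equation}\label{eq:goal}
\|\xi\|\le C\|\varphi_\xi\|_D
\end{equation}
holds for all $\xi$ with bounded spectral support.

\section{Memory-type null controllability from open regions}\label{sec:open}

We prove Theorem~\ref{thm:open}. The two subsections cover all the cases in its statement.

\subsection{Kernels that are not absorbed}

By compactness there are finitely many compact intervals $I_l\subset(0,T)$ of positive length and relatively open intervals $\omega_l$ covering $[0,1]$ such that $O'=\bigcup_lI_l\times\omega_l\subset O$. Choose $\chi_l\in\mathcal X$ supported in $\omega_l$ with $\sum_l\chi_l=1$.

\emph{Step 1: an estimate with a compact remainder.} Put $\pi_l(t,\lambda)=\Gamma_{I_l}(\lambda)^{-1}\boldsymbol\phi(t,\lambda)$. This function is continuous on $I_l\times[0,\infty]$, and
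\begin{equation}\label{eq:recover}
\xi=\int_{I_l}\pi_l(t,A)\varphi_\xi(t)\,dt .
\end{equation}
Multiplying by $\chi_l$ and summing, we obtain
\[
\xi=\sum_l\int_{I_l}\pi_l(t,A)\big(\chi_l\varphi_\xi(t)\big)dt+\mathcal C\xi,\qquad
\mathcal C\xi=\sum_l\int_{I_l}[\chi_l,\pi_l(t,A)]\varphi_\xi(t)\,dt .
\]
By Lemma~\ref{lem:comm}, $\mathcal C$ is a sum of integrals of norm-continuous families of compact operators. So $\mathcal C$ is compact, and
\begin{equation}\label{eq:compact}
\|\xi\|\le C\|\varphi_\xi\|_{O'}+\|\mathcal C\xi\|\qquad(\xi\in H^{r+1}).
\end{equation}

\emph{Step 2: uniqueness.} By \eqref{eq:compact}, the space $\mathcal Z=\{\xi:\varphi_\xi=0\text{ on }O'\}$ is finite-dimensional. We use the invariance argument of \cite{BLR}, with $A$ in place of the time derivative. By \eqref{eq:recover},
\[
\xi=\int_{I_l}\pi_l(t,\infty)\varphi_\xi(t)\,dt+R_l(A)\xi,\qquad
R_l(\lambda)=\int_{I_l}\big(\pi_l(t,\lambda)-\pi_l(t,\infty)\big)\boldsymbol\phi(t,\lambda)^{\mathsf T}dt .
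\]
Lemma~\ref{lem:basis} gives $|R_l(\lambda)|\le C(1+\lambda)^{-1}$. If $\xi\in\mathcal Z$, the first term vanishes on $\omega_l$. Hence
\[
\xi=\sum_l\chi_lR_l(A)\xi\in\Dom(A)^{r+1}.
\]
Since $A$ is a differential operator, $\varphi_{A\xi}=A\varphi_\xi$ vanishes on $O'$. Thus $A$ maps $\mathcal Z$ into itself and is symmetric there.

If $\mathcal Z\ne\{0\}$, it contains some $\xi\neq0$ with $A\xi=\lambda\xi$. Then $\varphi_\xi(t,x)=\boldsymbol\phi(t,\lambda)\cdot\xi(x)$. For a.e.\ $x\in\omega_l$ this element of $\E_\lambda$ vanishes on $I_l$, so $\xi(x)=0$ by Lemma~\ref{lem:uc}. This is a contradiction, and $\mathcal Z=\{0\}$.

\emph{Step 3.} Suppose that $\|\xi_n\|=1$ and $\|\varphi_{\xi_n}\|_{O'}\to0$. Every weak limit point of $(\xi_n)$ lies in $\mathcal Z$, so $\xi_n\rightharpoonup0$ and $\mathcal C\xi_n\to0$. This contradicts \eqref{eq:compact}. Hence \eqref{eq:goal} holds. \qed

\subsection{Absorbed kernels and connected regions}

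Write $M(t,s)=\mathbf p(t)\cdot\mathbf m(s)$ with $\mathbf m=(m_j)_{j=1}^r$. Let $v$ solve \eqref{eq:P} with $f=0$, and let $Z(t)=\int_0^t\mathbf mv\,ds$. Then $v_t+bAv+\mathbf p\cdot Z=0$. Multiplying by $\mathbf m/b$ and integrating gives
\[
AZ(t)=\frac{\mathbf m(0)}{b(0)}u_0-\frac{\mathbf m(t)}{b(t)}v(t)+\int_0^t\Big[\Big(\frac{\mathbf m}b\Big)'v-\frac{\mathbf m}b\,(\mathbf p\cdot Z)\Big]ds .
\]
Therefore $Z\in C([0,T];\Dom(A)^r)$.

\emph{Step 1: a cut-off.} The set $O\cap Q_T$ is connected. So $O$ contains a simple polygonal arc from a point $(t_1,0)$ to a point $(t_2,1)$, otherwise lying in $Q_T$, whose first and last segments lie on the lines $t=t_1$ and $t=t_2$. Prolong these two segments to half-lines. The resulting curve separates the line $t=0$ from the line $t=T$. Mollify, at a small scale, the indicator function of the side containing $t=0$. We obtain $\theta\in C^\infty([0,T]\times[0,1])$ such that:
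\begin{itemize}
\item $\theta=1$ near $t=0$ and $\theta=0$ near $t=T$;
\item $\theta$ is independent of $x$ near $x=0$ and near $x=1$;
\item the gradient of $\theta$ is supported in a compact subset of $O$.
\end{itemize}
Use a fine partition of unity made of products of functions of $t$ and elements of $\mathcal X$. It gives a finite sum $\theta_t=\sum_l\beta_l$, where $\beta_l$ is smooth, independent of $x$ near the endpoints, and compactly supported in a relatively open rectangle $I_l\times\omega_l\subset O$.

\emph{Step 2: repairing the memory.} The $m_j$ are independent on each interval. Hence there is $\mathbf n_l\in C_c^\infty(I_l)^r$ with $\int\mathbf m\,\mathbf n_l^{\mathsf T}dt=\mathrm{Id}$. Set
\[
Y_l=\int_0^T\beta_l(s)Z(s)\,ds\in\Dom(A)^r,\qquad w(t)=\sum_l\mathbf n_l(t)\cdot Y_l,\qquad u=\theta v+w .
\]
For $z(t)=\int_0^t\mathbf mu\,ds$, integration by parts gives
\[
z(t)-\theta(t)Z(t)=\sum_l\int_0^t\big(\mathbf m\,\mathbf n_l^{\mathsf T}Y_l-\beta_lZ\big)ds .
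\]
The $l$-th integrand is supported in $I_l\times\omega_l$ and has zero integral in time. So the $l$-th term is supported in that rectangle too. It follows that $u(0)=u_0$, $u(T)=0$ and $z(T)=0$. Moreover,
\[
f:=u_t+bAu+\mathbf p\cdot z=\theta_tv+b[A,\theta]v+w_t+bAw+\mathbf p\cdot(z-\theta Z)
\]
belongs to $L^2(0,T;H)$ and vanishes outside $O$. This is the required control. \qed

\section{Memory-type null controllability from measurable regions}\label{sec:meas}

\subsection{Necessity of the geometric condition}

Theorem~\ref{thm:meas}(i) is a consequence of the following statement, which needs no analyticity.

\begin{proposition}\label{prop:nec}
Let $M\in L^\infty(\Delta)$ and $m\in W^{1,\infty}(0,T)$ with $m(0)\neq0$. If $(P_i)$ is memory-type null controllable from $D$ with $V=\R m$, then
\[
\essinf_{x\in(0,1)}\int_{D_x}m(t)^2dt>0 .
\]
\end{proposition}

\begin{proof}
Choose the control $f$ linear in $u_0$ and of norm at most $C\|u_0\|$. Let $h=m/b$. Multiply \eqref{eq:P} by $h$ and integrate in time. By \eqref{eq:target},
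\begin{equation}\label{eq:nec}
h(0)u_0=\int_0^Tg(s)u(s)\,ds-\int_0^Th\chi_Df\,dt,\qquad g(s)=-h'(s)+\int_s^Th(t)M(t,s)\,dt .
\end{equation}
Let $\varepsilon>\essinf_x\int_{D_x}h^2dt$. Choose a set $E\subset\subset(0,1)$ of positive measure on which $\int_{D_x}h^2dt\le\varepsilon$, and let $u_0$ run through an orthonormal sequence supported in $E$. The first integral in \eqref{eq:nec} then tends weakly to zero in $W$, hence strongly in $L^2(E,d\mu)$. The second has norm at most $C\sqrt\varepsilon$ in $L^2(E,d\mu)$. Thus $|h(0)|\le C\sqrt\varepsilon$, which proves the claim.
\end{proof}

\begin{remark}\label{rem:needed}
If $\omega(t)\subset\subset(0,1)$ for every $t$, then $|D_x|\to0$ as $x\to0$ by dominated convergence. So \eqref{eq:classical} cannot be achieved for all $u_0$ when $\widetilde M$ is Lipschitz and $\widetilde M(T)\ne0$.

Next, suppose that some interval is not reached by the control before a time $t_*>0$, as happens in \eqref{eq:sweep} for $\varrho<1/2$. Take a smooth $m=\widetilde M(T-\cdot)$ supported in $[0,t_*)$ with $m(0)=1$. Then controllability fails for every bounded $M$. So Theorem~\ref{thm:open} does not extend to all smooth terminal weights.
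\end{remark}

\subsection{Sufficiency for kernels that are not absorbed}\label{sec:suff}

We turn to Theorem~\ref{thm:meas}(ii). Use $\int_0^tb$ as the new time variable. This replaces $b$, $M$, $m$ and $f$ by $1$, $M(t,s)/(b(t)b(s))$, $m/b$ and $f/b$, expressed in the new variable. Since $b$ is analytic, all hypotheses are preserved, and so is the property of being absorbed. We may therefore assume $b\equiv1$ and use the triangle \eqref{eq:Lambda}.

Let $|D_x|\ge\eta>0$ for a.e.\ $x$, and put
\[
T'=T-\eta/2,\qquad J=[0,T'],\qquad E_x=D_x\cap J .
\]
Then $|E_x|\ge\eta/2$. Fix $\delta_0>0$ such that $J^{3\delta_0}$ lies in the interior of $\Lambda$.

Suppose that $M$ is not absorbed. By \eqref{eq:max} and \eqref{eq:two}, the function $S(x)=\max_{J^{\delta_0}}|\varphi_\xi(\cdot,x)|$ satisfies $\|S\|\le C\|\xi\|$. Lemma~\ref{lem:small} gives, with constants independent of $x$,
\[
\int_J|\varphi_\xi(t,x)|^2dt\le C\Big(\int_{D_x}|\varphi_\xi(t,x)|^2dt\Big)^{\vartheta}S(x)^{2(1-\vartheta)} .
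\]
Integrate in $x$ and use H\"older's inequality and \eqref{eq:two}:
\[
\|\xi\|\le C\|\varphi_\xi\|_{L^2(J;H)}\le C\|\varphi_\xi\|_D^{\vartheta}\,\|\xi\|^{1-\vartheta}.
\]
This proves \eqref{eq:goal}. \qed

\begin{remark}
This argument uses only that $A$ is nonnegative and self-adjoint on an $L^2$ space. It therefore applies to the Dirichlet Laplacian on any open subset of $\R^n$. There, \eqref{eq:MOC} implies \eqref{eq:classical} with $\widetilde M=M$ for every convolution kernel that is analytic on $[0,T]$ and is not a pure exponential. For these terminal conditions and such kernels, this answers the question raised in \cite[Section~2]{LZZ} on memory terms of order zero.
\end{remark}

\subsection{Sufficiency for absorbed kernels}

We keep the reductions and notation of Section~\ref{sec:suff}. Assume now that $M$ is absorbed and that \eqref{eq:I} holds. Then $M$ is holomorphic near $U\times U$, where $U=[0,T]^{\varepsilon_0}$ for some $\varepsilon_0>0$. Let $\Phi_\lambda$ be the solution on $U$ of
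\[
\Phi'(t)=\lambda\Phi(t)-\int_0^tM(s,t)\Phi(s)\,ds,\qquad\Phi(0)=1 .
\]
Since $L_\lambda\Phi_\lambda=\int_0^TM(s,\cdot)\Phi_\lambda(s)\,ds\in V$, we have $\Phi_\lambda\in\E_\lambda$.

The $n$-th term of the Picard series of $\Phi_\lambda(z)$, $n\ge1$, is
\[
(-z^2)^n\int_{0<s_1<\tau_1<\dots<s_n<\tau_n<1}e^{\lambda zy}\prod_{l=1}^nM(zs_l,z\tau_l)\,ds\,d\tau,\qquad y=1-\sum_{l=1}^n(\tau_l-s_l).
\]
The image under $y$ of Lebesgue measure on this simplex has density $y^n(1-y)^{n-1}/(n!\,(n-1)!)$. Summing over $n$, we obtain a function $k$ independent of $\lambda$ such that
\begin{equation}\label{eq:transm}
\Phi_\lambda(z)=e^{\lambda z}+z\int_0^1k(z,y)e^{\lambda zy}dy,\qquad|k(z,y)|\le C\quad(z\in U).
\end{equation}
In particular, $\Phi_\lambda(t)=e^{\lambda t}(1+O(\lambda^{-1}))$ on $[0,T]$.

The following Remez inequality is proved in Section~\ref{sec:app}.

\begin{lemma}\label{lem:remez}
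For each $\eta_1>0$ there are $C,\varepsilon_1>0$ with the following property. Let
\[
F=\sum_nc_n\Phi_{\lambda_n},\qquad v(t)=\sum_nc_ne^{\lambda_nt}
\]
be finite sums. Let $\tau\in[0,T]$, and let $E\subset[\tau,T]$ be measurable with $|E|\ge\eta_1$. Then
\[
\max_{[0,\tau]^{\varepsilon_1}}|F|\le C\big(\|F\|_{L^2(E)}+\|e^tv\|_{L^2(-\infty,0)}\big).
\]
\end{lemma}

Let $(e_n)$ be an orthonormal basis of eigenfunctions of $A$. It suffices to prove \eqref{eq:obs} for finite sums $\varphi=\sum_ny_n(t)e_n(x)$ with $y_n\in\E_{\lambda_n}$. Put $\tau_0=\eta/4$ and $Y=\|\varphi\|_{L^2(0,\tau_0;H)}$.

\emph{Step 1: fast and slow parts.} As $\lambda\to\infty$, the norm of $\Phi_\lambda$ in $L^2(0,\tau_0)$ tends to infinity, and the normalized function tends weakly to zero. The functions $\phi_j$ of Lemma~\ref{lem:basis}(i) tend strongly to $m_j$. So the Gram matrix of these $r+1$ functions, with $\Phi_\lambda$ normalized, has an invertible limit. For all large $n$ we can therefore write
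\begin{equation}\label{eq:split}
y_n=c_n\Phi_{\lambda_n}+w_n,\qquad|c_n|+\max_\Lambda|w_n|\le C\|y_n\|_{L^2(0,\tau_0)},
\end{equation}
with $w_n$ in the span of the $\phi_j(\cdot,\lambda_n)$. For the finitely many other $n$, take $c_n=0$ and $w_n=y_n$. Then \eqref{eq:split} holds by Lemma~\ref{lem:uc} and finite dimensionality. Set
\[
F=\sum_nc_n\Phi_{\lambda_n}e_n,\qquad v=\sum_nc_ne^{\lambda_nt}e_n,\qquad w=\sum_nw_ne_n,
\]
so that $\varphi=F+w$. Define
\[
S(x)=\max_{J^{\delta_0}}|w(\cdot,x)|+\|e^tv(\cdot,x)\|_{L^2(-\infty,0)},\qquad N(x)=\|\varphi(\cdot,x)\|_{L^2(D_x)} .
\]
Orthogonality, \eqref{eq:split} and \eqref{eq:max} give $\|S\|\le CY$. Also $\|N\|=\|\varphi\|_D$.

\emph{Step 2: a pointwise estimate.} For a.e.\ $x$, choose $\tau_x\in[\tau_0,T']$ with $|E_x\cap[0,\tau_x]|=\eta/4$. Then $|E_x\cap[\tau_x,T']|\ge\eta/4$, and
\[
\|F(\cdot,x)\|_{L^2(E_x)}\le N(x)+CS(x).
\]
Lemma~\ref{lem:remez} with $\eta_1=\eta/4$ shows that $|\varphi(\cdot,x)|\le C(N(x)+S(x))$ in the neighbourhood of $[0,\tau_x]$ of radius $\min(\delta_0,\varepsilon_1)$. Apply Lemma~\ref{lem:small} on $[0,\tau_x]$ with the set $E_x\cap[0,\tau_x]$. With constants independent of $x$,
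\[
\max_{[0,\tau_0]}|\varphi(\cdot,x)|\le CN(x)^\vartheta\big(N(x)+S(x)\big)^{1-\vartheta}.
\]

\emph{Step 3.} Squaring, integrating in $x$ and using H\"older's inequality, we get
\[
\|\varphi(0)\|+Y\le C\|\varphi\|_D^{\vartheta}\big(\|\varphi\|_D+Y\big)^{1-\vartheta}.
\]
Young's inequality absorbs $Y$ and gives \eqref{eq:obs}. This completes the proof of Theorem~\ref{thm:meas}. \qed

\subsection{Failure for absorbed kernels when $K\ge2$}

We prove Theorem~\ref{thm:counter}. The idea is that a control acting in the second rectangle is of no use.

\emph{Step 1: reduction.} Since $M$ is absorbed, the span $V_M$ of the functions $M^{(n)}(T-\cdot)$, $n\ge0$, lies in $V$. Hence $M$ is an exponential polynomial. Its Laplace transform $\widehat M$ is rational and vanishes at infinity. As $M\ne0$, some $m\in V_M$ has $m(0)\neq0$.

Extend controls by zero and solve \eqref{eq:P} for all $t>0$. Condition \eqref{eq:target} for $V_M$ says that $u(T)=0$ and $\int_0^TM(t-s)u(s)\,ds=0$ for all $t$. It is therefore equivalent to $u(t)=0$ for $t\ge T$.

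Suppose that the system is controllable from $D$. Given $u_0$, let $f=f_1+f_2$ be a control, with $f_1$ supported in the first rectangle and $f_2$ in the second. Let $u_2$ be the solution with initial datum zero and control $f_2$. We shall prove that $u_2(t)=0$ for $t\ge T$. Then $f_1$ alone achieves \eqref{eq:target} for $V_M$. Since $u_0$ is arbitrary and the first rectangle violates \eqref{eq:MOC}, this contradicts Proposition~\ref{prop:nec}.

\emph{Step 2: the spectral transform.} Put $y=\int_x^1a^{-1/2}\in(0,\infty)$. Let $\nu=a^{-1/4}$ for $i=1$ and $\nu=a^{1/4}$ for $i=2$. The unitary map $u\mapsto\nu u$ turns $A$ into $-\partial_y^2+\nu_{yy}/\nu$ on $L^2(0,\infty)$, with a Dirichlet condition at $y=0$. The potential is $1/4$ for $K=2$, and a constant multiple of $(y+\frac2{K-2})^{-2}$ for $K>2$.

Let $e(\lambda,x)$ solve the differential equation $Ae=\lambda e$ with $e(\lambda,1)=0$ and $e_x(\lambda,1)=-1$. It is entire in $\lambda$, and $|e(\lambda,x)|\le Ce^{C|\lambda|^{1/2}}$ for $x\in[\frac13,1]$. We use the following standard facts for integrable perturbations of a constant potential \cite[Chapter~9]{Teschl}. The map
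\[
\mathcal Fg(\lambda)=\int_0^1g(x)e(\lambda,x)\,d\mu(x),
\]
defined first for $g$ vanishing near $0$, extends to a unitary map of $H$ onto a space $L^2(d\rho)$ and diagonalizes $A$. On a half-line, $\rho$ is absolutely continuous, with density asymptotic to $\sqrt\lambda/\pi$.

Put $\ell(\zeta)=-\zeta-\widehat M(\zeta)$ and
\[
G(\zeta)=\int_{2T/3}^T\int_{1/3}^1e^{-\zeta t}f_2(t,x)\,e(\ell(\zeta),x)\,d\mu\,dt .
\]
This function is holomorphic off the poles of $\widehat M$. For $\rho$-a.e.\ $\lambda$, the function $t\mapsto\mathcal Fu(t)(\lambda)$ solves the scalar equation and vanishes after $T$. Its Laplace transform $\widehat u(\zeta,\lambda)$ is thus entire in $\zeta$, and off the poles of $\widehat M$
\[
(\lambda-\ell(\zeta))\,\widehat u(\zeta,\lambda)=\mathcal Fu_0(\lambda)+\int_0^Te^{-\zeta t}\mathcal Ff(t)(\lambda)\,dt .
\]
Near $-\infty$, $\ell$ is a real diffeomorphism with $\ell'\to-1$. So we may take $\lambda=\ell(\zeta)$ for a.e.\ large negative $\zeta$. This gives
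\begin{equation}\label{eq:neg}
|G(\zeta)|\le e^{T|\zeta|/3}h(\ell(\zeta)),\qquad h=|\mathcal Fu_0|+\int_0^{T/3}|\mathcal Ff_1(t)|\,dt .
\end{equation}
Here $h\in L^2(d\rho)$, so $h$ is square integrable near $+\infty$ for Lebesgue measure.

\emph{Step 3: $G=0$.} Let $G_1(\zeta)=e^{\zeta T/2}G(\zeta)$ and $G_2(\zeta)=\int_0^1G_1(\zeta+s)\,ds$. Both are holomorphic and of exponential type outside a large disc. For large $\zeta$ with $\re\zeta\ge0$,
\[
|G_1(\zeta)|\le C\exp\big(-\tfrac T6\re\zeta+C|\zeta|^{1/2}\big).
\]
So $G_2$ is bounded on the rays $\arg\zeta=\pm\pi/4$. By \eqref{eq:neg} it is also bounded on the negative axis. These three rays divide the exterior of the disc into sectors of opening less than $\pi$. By the Phragm\'en--Lindel\"of theorem, $G_2$ is bounded, hence holomorphic at infinity. It decays exponentially on the positive axis, so $G_2=0$. Differentiating, we see that $G_1$ is $1$-periodic for large positive $\zeta$. Since it tends to zero there, $G\equiv0$.

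\emph{Step 4.} For all but finitely many $\lambda$, the roots $\zeta_j$ of $\ell(\zeta)=\lambda$ are simple, and $(\lambda-\ell(\zeta))^{-1}=\sum_j\alpha_j(\zeta-\zeta_j)^{-1}$. For $t\ge T$, Duhamel's formula then gives
\[
\mathcal Fu_2(t)(\lambda)=\sum_j\alpha_j\int_0^Te^{\zeta_j(t-s)}\mathcal Ff_2(s)(\lambda)\,ds=\sum_j\alpha_je^{\zeta_jt}G(\zeta_j)=0 .
\]
The solution of the scalar equation with source $\mathcal Ff_2(\cdot)(\lambda)$ is continuous in $\lambda$. So it vanishes for $t\ge T$ at the remaining values of $\lambda$ as well. Hence $u_2(t)=0$ for $t\ge T$. \qed

\section{Appendix: technical lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:basis}}

Let $\lambda\ge1$ and $\beta=\frac12\min b$. Define
\[
g_\lambda(t)=e^{-\lambda\int_t^Tb},\qquad G_\lambda h(t)=\int_t^Te^{-\lambda\int_t^sb}\,h(s)\,ds .
\]
On the segment $[t,T]$, the kernel of $G_\lambda$ is bounded by $e^{-2\beta\lambda\re(s-t)}$, and $|ds|\le2\,d\re s$. So $G_\lambda$ has norm $O(\lambda^{-1})$ for the supremum norm.

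\emph{Part (i).} Let $\phi_j$ solve $L_\lambda\phi_j=\lambda m_j$ with $\phi_j(T)=m_j(T)/b(T)$. The difference $y=\phi_j-m_j/b$ satisfies
\[
y=G_\lambda\big((m_j/b)'-\mathcal M(m_j/b)-\mathcal My\big).
\]
Hence $y=O(\lambda^{-1})$ for large $\lambda$.

\emph{Part (ii), Step 1: the first derivative outside $V$.} We claim that $\partial_1^kM(T,\cdot)\notin V$ for some $k\ge0$, where $\partial_1$ acts on the first variable. By analyticity, there are linear combinations $\ell_j$ of derivatives at $0$ with $\ell_j(m_l)=\delta_{jl}$. The functions $p_j(t)=\ell_j(M(t,\cdot))$ are analytic on $[0,T]$. If the claim were false, $M(t,s)-\sum_jp_j(t)m_j(s)$ would vanish to infinite order on $t=T$, hence identically. Then $M$ would be absorbed.

Take the least such $k$. Taylor's formula gives
\[
M(s,t)=P(s,t)+(T-s)^kR(s,t).
\]
Here $P$ is a polynomial in $s$ with coefficients in $V$, $R$ is holomorphic where $M$ is needed, and $m_0:=R(T,\cdot)\notin V$. Define
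\[
\mathcal K\phi(t)=\int_t^T(T-s)^kR(s,t)\phi(s)\,ds-\int_0^tP(s,t)\phi(s)\,ds .
\]
For every $\phi\in X$ we have $\mathcal M\phi-\mathcal K\phi=\int_0^TP(s,\cdot)\phi(s)\,ds\in V$. In case \eqref{eq:Lambda} this uses Cauchy's theorem. Consequently any solution of $y=g_\lambda-G_\lambda\mathcal Ky$ belongs to $\E_\lambda$.

\emph{Step 2: construction of $y$.} Put
\[
w(t)=e^{-\beta\lambda(T-\re t)}+\lambda^{-k-1},\qquad\|\phi\|_w=\max_\Lambda|\phi|/w .
\]
We have
\[
\int_{[t,T]}|T-s|^kw\,|ds|\le C\lambda^{-k-1},\qquad\int_{[0,t]}w\,|ds|\le Cw(t).
\]
Thus $\|\mathcal K\phi\|_w\le C\|\phi\|_w$. For $s\in[t,T]$ we have $w(s)\le e^{\beta\lambda\re(s-t)}w(t)$, so $\|G_\lambda h\|_w\le C\lambda^{-1}\|h\|_w$. Also $\|g_\lambda\|_w\le1$. For large $\lambda$, the Neumann series therefore defines $y=(I+G_\lambda\mathcal K)^{-1}g_\lambda\in\E_\lambda$. It is continuous in $\lambda$, and
\begin{equation}\label{eq:neumann}
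y=g_\lambda-G_\lambda\mathcal Kg_\lambda+O(\lambda^{-2}w).
\end{equation}

\emph{Step 3: asymptotics.} Let $\kappa_\lambda=\int_0^T(T-s)^kg_\lambda(s)\,ds$. It lies between two positive multiples of $\lambda^{-k-1}$. Since $R(s,t)=m_0(t)+O(|T-s|)$,
\[
\mathcal Kg_\lambda(t)=\kappa_\lambda m_0(t)+O\big(\lambda^{-k-2}+e^{-\beta\lambda(T-\re t)}\big).
\]
Integration by parts gives $G_\lambda m_0=m_0/(\lambda b)+O(\lambda^{-2}+\lambda^{-1}|g_\lambda|)$. Inserting both expansions in \eqref{eq:neumann}, we find that for $\re t\le T'<T$
\[
y(t)=-\frac{\kappa_\lambda}{\lambda}\,\frac{m_0(t)}{b(t)}+O(\lambda^{-k-3}).
\]
So $\phi_0=-\lambda y/\kappa_\lambda$ has the required behaviour.

Since $m_0,\dots,m_r$ are independent, $\phi_0,\dots,\phi_r$ form a basis of $\E_\lambda$ for $\lambda\ge\lambda_*$, if $\lambda_*$ is large. For $\lambda<\lambda_*$, let $\phi_j(\cdot,\lambda)$ be the element of $\E_\lambda$ with the same data as $\phi_j(\cdot,\lambda_*)$. \qed

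\subsection{Proof of Lemma~\ref{lem:remez}}

By Chebyshev's inequality, $|F|\le2\eta_1^{-1/2}\|F\|_{L^2(E)}$ on $E$ outside a set of measure at most $\eta_1/4$. After removing that set and rescaling, we may assume that
\[
|E|\ge\tfrac34\eta_1,\qquad|F|\le1\text{ on }E,\qquad\|e^tv\|_{L^2(-\infty,0)}\le1 .
\]
Put
\[
\mathfrak m(t)=\max\Big(1,\max_{[0,t]}|F|\Big),\qquad\delta_N=8\sigma_N+\frac1N .
\]
The sequence $(\delta_N)$ decreases, and $\sum_j\delta_{2^j}<\infty$ by Lemma~\ref{lem:eig}. By \eqref{eq:transm},
\begin{equation}\label{eq:Fv}
|F(z)-v(z)|\le C\int_{[0,z]}|v(\zeta)|\,|d\zeta|\qquad(z\in U).
\end{equation}
Gronwall's inequality then gives $\max_{[0,t]}|v|\le C\mathfrak m(t)$ for $0\le t\le T+\varepsilon_0$.

\emph{Step 1: a complex bound.} We show that, for some constant $C_1$,
\begin{equation}\label{eq:step1}
\max_{[0,t]^\delta}|F|\le e^{C_1N}\mathfrak m(t+4\delta)\qquad(0\le t\le T,\ N\ge1,\ \delta_N\le\delta\le\varepsilon_0/4).
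\end{equation}
Let $\nu_n=1+\lambda_n$ and $g(s)=e^{-s}v(t+4\delta-s)$. This is a finite combination of the $e^{-\nu_ns}$, and $\|g\|_{L^2(0,\infty)}\le C\mathfrak m(t+4\delta)$. Let $\widehat g$ be its Laplace transform, and let
\[
B(p)=\prod_n\frac{\nu_n+p}{\nu_n-p},
\]
the product being over the indices that occur in $v$. The rational function $B\widehat g$ has no poles in $\re p\le0$, and $|B|=1$ on the imaginary axis. By the formulas of Cauchy and Plancherel,
\[
|B(p)\widehat g(p)|\le|2\re p|^{-1/2}\|g\|_{L^2(0,\infty)}\qquad(\re p<0).
\]
On the rays $p=\varrho e^{\pm3\pi i/4}$ we have
\[
|\nu_n+p|\ge\max(\nu_n,\varrho)/\sqrt2,\qquad|\nu_n-p|\le|\nu_n+p|+2\min(\nu_n,\varrho).
\]
Hence
\[
|B(p)|^{-1}\le\exp\Big(3\sum_n\min(1,\varrho/\nu_n)\Big)\le e^{3N+3\varrho\sigma_N}.
\]
Let $\re s\ge3\delta$ and $|\im s|\le\delta$. Then $\re(ps)\le-\sqrt2\,\varrho\delta$ on these rays. By the residue theorem, $g(s)$ is the integral of $e^{ps}\widehat g(p)/(2\pi i)$ along them. Since $3\sigma_N\le(\sqrt2-1)\delta$ and $\delta\ge1/N$,
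\[
|g(s)|\le Ce^{3N}\|g\|_{L^2(0,\infty)}\int_0^\infty\varrho^{-1/2}e^{-\varrho\delta}d\varrho\le Ce^{3N}N^{1/2}\mathfrak m(t+4\delta).
\]
This bounds $v$ on the convex set $[0,t]^\delta$. Now \eqref{eq:Fv} yields \eqref{eq:step1}.

\emph{Step 2: iteration.} Let $c=\min\big(\eta_1/(40T),\varepsilon_0/(4T)\big)$, and let $C_0,\vartheta$ be the corresponding constants of Lemma~\ref{lem:small}. Put
\[
\kappa=\frac{\vartheta}{4C_1},\qquad q=\frac{1-\vartheta/2}{1-\vartheta}>1 .
\]
Because $\sum_j\delta_{2^j}<\infty$, we can choose $L_*$, independent of $F$, $\tau$ and $E$, such that
\[
\kappa L_*\ge1,\qquad\log C_0\le\frac{\vartheta L_*}4,\qquad\sum_{j\ge0}\delta_{\lfloor\kappa q^jL_*\rfloor}\le\frac{c\eta_1}{16}.
\]
We claim that $\mathfrak m(\tau+\eta_1/4)\le e^{L_*}$. Suppose not. We construct points $t_0<t_1<\cdots$ in $[0,T]$ with
\begin{equation}\label{eq:ind}
|F(t_j)|=\mathfrak m(t_j)=:e^{L_j},\qquad L_j\ge q^jL_*,\qquad|E\cap[t_j,T]|\ge\eta_1/4 .
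\end{equation}
This is absurd, since $F$ is bounded on $[0,T]$.

Let $t_0$ be a maximum point of $|F|$ on $[0,\tau+\eta_1/4]$. Then $|E\cap[t_0,T]|\ge\eta_1/2$, and \eqref{eq:ind} holds for $j=0$. Given $t_j$, put $N_j=\lfloor\kappa L_j\rfloor$ and $d_j=\delta_{N_j}/c$. The sum of the $d_j$ defined so far is at most $\eta_1/16$. Let $\ell_j$ be the least $\ell\in[d_j,T-t_j]$ with
\[
|E\cap[t_j,t_j+\ell]|\ge c\ell .
\]
It exists because $\ell=T-t_j$ qualifies. Apply Lemma~\ref{lem:small} on $[t_j,t_j+\ell_j]$, and \eqref{eq:step1} with $t=t_j+\ell_j$, $\delta=c\ell_j$ and $N=N_j$. This gives
\[
L_j\le\log C_0+(1-\vartheta)(C_1N_j+L_{j+1}),\qquad L_{j+1}:=\log\mathfrak m\big(t_j+(1+4c)\ell_j\big).
\]
By the choice of $\kappa$ and $L_*$, it follows that $L_{j+1}\ge qL_j$. Let $t_{j+1}$ be a maximum point of $|F|$ on $[0,t_j+(1+4c)\ell_j]$. Then $t_{j+1}>t_j$, and the first two conditions in \eqref{eq:ind} hold for $j+1$.

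The minimality of $\ell_j$ gives $|E\cap[t_j,t_j+\ell]|\le d_j+c\ell$ for $0\le\ell\le\ell_j$. Since $t_{j+1}-t_j\le(1+4c)\ell_j$, we deduce that
\[
|E\cap[t_j,t_{j+1}]|\le d_j+5c(t_{j+1}-t_j).
\]
Summing these inequalities and using $t_{j+1}\le(1+4c)T$, we get
\[
|E\cap[t_0,t_{j+1}]|\le\frac{\eta_1}{16}+5c(1+4c)T<\frac{\eta_1}4 .
\]
So $t_{j+1}<T$, and the third condition in \eqref{eq:ind} holds too. This proves the claim.

\emph{Step 3.} Take $\varepsilon_1=\min(\eta_1/16,\varepsilon_0/4)$ and fix $N$ with $\delta_N\le\varepsilon_1$. By \eqref{eq:step1} and the claim, $|F|\le e^{C_1N+L_*}$ on $[0,\tau]^{\varepsilon_1}$. \qed

\end{document}
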